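# In-Context Factual Recall with Many-to-One Relations: Pairwise Attention Is Near-Optimal for Every Knowledge Base

Claude

*Autonomous unpublished manuscript*

## Abstract

In in-context factual recall, a transformer infers a hidden relation from (subject, answer) examples and applies it to a query, using facts stored in its MLP. The existing theory assumes that relations are bijections, although nationality, profession and yes/no attributes are many-to-one. We determine the cost of removing this assumption. The known MLP memory can fall to nearly chance accuracy, and we repair it with inhibition between subjects that share an answer. We then introduce a combinatorial *crowding number* $\kappa$. For every knowledge base, the inverse decoding temperature needed with $H$ heads is $\kappa^{2/H}$, up to factors polynomial in $H$, the context length and the logarithm of the number of relations. The lower bound holds for all attention matrices and all smooth MLPs. The upper bound is reached by two gradient steps, which produce pairwise attention with random weights. For $m$ random yes/no relations, the threshold is $m^{2/H}$ up to logarithmic factors, and longer contexts cannot lower it.

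## 1 Introduction

Consider the prompt "Einstein → Germany, Newton → England, Gauss → Germany, Curie → ?". To complete it, a language model must recognize the relation from its stored knowledge and then look up one more fact. Huang, Nichani, Lee and Ge [1] formalized this as the *in-context factual recall* (IC-recall) task. They proved that a one-layer transformer with a frozen MLP memory learns it from prompts with two examples. The mechanism is *pairwise attention*: a subject and its answer receive equal weight, and different pairs receive different weights. An inverse temperature logarithmic in the number of facts suffices.

Their relations are bijections, so the prompt above cannot occur in their model. The restriction matters. When "Germany" appears twice, attention adds its two weights, and the MLP sees only the sum. Matching subjects to answers becomes a subset-sum problem. We therefore ask:

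*Does pairwise attention still work when subjects share answers, and can any other attention pattern do better?*

### 1.1 Our Results

We allow $m$ arbitrary relations, $k$ in-context examples and $H$ heads. We measure cost by the inverse decoding temperature $1/T$, which is the scale of the output logits.

- **The memory must change (Section 3).** On yes/no relations, the memory of [1] can have accuracy $O(\log m/m)$ for every attention matrix and temperature. We repair it with a term that vanishes on all single-fact inputs.
- **One quantity governs every knowledge base (Theorems 2 and 3).** Up to polynomial factors, the prompts that can be solved at temperature $T$ are those with $\kappa^{2/H}\le 1/T$.
- **Fine-tuning is instance-optimal (Theorem 1).** Two gradient steps match, up to $4\epsilon$, the accuracy of any one-layer transformer with the same number of heads and a smooth MLP of any size. They lose a factor $\mathrm{poly}(k,H,\log m,1/\epsilon)$ in temperature. No assumption is made on the relations.

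For fixed $H,b,q$, Section 5 derives the following thresholds.

| Relations | Inverse temperature |
|---|---|
| bijections | at most $\mathrm{poly}(k)\log m$ |
| at most $b$-to-one | at most $k^{2b/H+O(1)}\log m$; sometimes at least $k^{2b/H-O(1)}$ |
| random, $q$ answers, $k\asymp\log m$ | $m^{2/(H(q-1))}$ up to logarithmic factors |

Our training procedure differs from that of [1] in three ways. It masks the query subject while decoding the relation, presents training examples in all orders, and uses tuned step sizes. Theorem 4 removes the last two requirements for the population loss when only the answer positions are trained. The lower bounds use none of these choices.

### 1.2 Related works

**Associative memories.** Storage capacity for facts is studied in [2, 3, 4]. Garcia et al. [4] also show that a memory needs a decoding margin to be usable inside a transformer. These works look up facts under a given relation, whereas here the relation must be inferred. Our repair is a least-squares score, whose cross terms resemble lateral inhibition in sparse coding [5].

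**In-context recall.** The task, the pairwise pattern and its origin at a symmetric saddle are due to [1], the closest work. Vasudeva et al. [6] let subjects share answers, but give different relations disjoint answer sets. This is the case $\kappa=1$. Csordás et al. [7] observed that small recurrent networks encode position by magnitude. Large gradient steps are a common device in feature-learning theory [8].

**Limits of one attention layer.** Communication arguments give lower bounds for induction heads and dictionary lookup [9, 10]. Closest in method, Yu et al. [11] use a pigeonhole argument to show that too few heads force a large MLP. These bounds concern particular tasks and weaken as the embedding dimension grows. Ours applies to each knowledge base, with embedding dimension as large as the vocabulary.

**Pooled data.** A head computes a weighted histogram of the answers, as in coin weighing [12] and the pooled data problem [13, 14]. The thresholds in [13, 14] maximize an entropy ratio over merged labels, and organizing collisions by connected components goes back to [13]. The crowding number is an analogue for arbitrary codebooks, and it controls precision for a given number of measurements.

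## 2 Preliminaries

Throughout, $k,m\ge2$, $0<T\le1$ and $0<\epsilon\le\frac12$. Unmarked norms are Euclidean or operator norms.

### 2.1 IC-recall task

A *knowledge base* consists of subjects $\mathcal S$, answers $\mathcal A$, and a family $\mathcal R$ of $m$ maps $\mathcal S\to\mathcal A$. Draw $r^*\in\mathcal R$ uniformly. Independently, draw distinct subjects $\mathbf s=(s_1,\dots,s_{k+1})$ uniformly, and set $a_i=r^*(s_i)$. The sequence is
$$Z=(s_1,a_1,\dots,s_k,a_k,s_{k+1},\mathrm{EoS}).$$
The model first decodes $r^*$ and then $a_{k+1}$.

The *word* of a relation $r$ is $(r(s_1),\dots,r(s_k))$, and $\mathcal C(\mathbf s)$ is the set of all words. We call $r$ *consistent* if its word is $\mathbf a=(a_1,\dots,a_k)$, and *balanced* if its word is a rearrangement of $\mathbf a$. A sequence is *confusing* if it has a balanced relation that is not consistent.

Let $\nu(Z)$ be the number of consistent relations. The identifiability assumption of [1] says that $\nu\equiv1$. We do not need it.

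### 2.2 Transformer architecture

We use the architecture of [1] with $H$ heads. The token embeddings $\phi(u)$ are orthonormal, and we take them as the coordinate basis. Positions enter the attention scores but are projected out of the values.

For any key-query matrix, the score that head $h$ assigns from EoS to token $u$ at position $i$ has the form $\theta_i^h+\psi^h(u)$. Let $v^h$ be the softmax of these scores. The head outputs
$$o^h=\phi(\mathrm{EoS})+\sum_i v_i^h\,\phi(u_i).$$
An MLP maps $o=(o^1,\dots,o^H)$ to relation logits $l_r(o)$. We set
$$p(\cdot\mid Z)=\mathrm{softmax}(l/T),\qquad \mathrm{Acc}=\mathbb E\,p(r^*\mid Z).$$

Rescaling the logits is equivalent to changing $T$, so we must fix a scale. A transformer is *normalized* if each $l_r$ is $C^2$, with all first and second partial derivatives at most $2$ in absolute value on $(\phi(\mathrm{EoS})+\Delta)^H$. Here $\Delta$ is the probability simplex over tokens. Width and depth are unrestricted. For bijections, the memory of [1] is normalized.

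### 2.3 Training loss

As in [1], we fine-tune only the position logits $\theta$, with $\psi=0$. In the first decoding step we mask $s_{k+1}$, which is independent of $r^*$.

Write $\theta^h=(\alpha^h,\beta^h,\theta^h_{\mathrm{EoS}})$, where $\alpha^h,\beta^h\in\mathbb R^k$ are the logits of the subject and answer positions. Let $x^h,y^h\in\mathbb R^k$ be the corresponding attention weights. For a sample $\mathcal D$ of $N$ independent labeled sequences, $L(\theta)$ is the average of $-\log p(r^*\mid Z)$ over $\mathcal D$ and over all orderings of the $k$ examples.

### 2.4 The crowding number

The *rank* of a partition is the number of elements minus the number of blocks.

**Definition 1.** Let $\mathcal P$ be a partition of the set of answers that occur in $\mathbf a$. The *class* $[\mathbf a]_{\mathcal P}$ consists of the words $\mathbf a'\in\mathcal C(\mathbf s)$ that rearrange $\mathbf a$ and have $a_i'$ in the same block as $a_i$ for every $i$. The *crowding number* is
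$$\kappa(Z)=\max_{\mathrm{rank}(\mathcal P)\ge1}\big|[\mathbf a]_{\mathcal P}\big|^{1/\mathrm{rank}(\mathcal P)},$$
with $\kappa(Z)=1$ if $\mathbf a$ is constant. We also define
$$F(t)=\mathbb E\left[\frac{\mathbf 1\{\kappa(Z)\le t\}}{\nu(Z)}\right].$$

Given $Z$, the true relation is uniform among the consistent ones. So $F(t)$ is the most accuracy that any predictor can collect from sequences with $\kappa\le t$, and $F(\infty)$ is the Bayes accuracy.

## 3 MLP associative memory

The construction of [1] has relation logits $l_r(o)=\sum_s(o_s+o_{r(s)})^2$. It does not extend to shared answers.

**Proposition 1.** Let $\mathcal A=\{\text{yes},\text{no}\}$, and suppose that all relations say yes to the same number of subjects. With one head and the logits above, for every $k$, $T$ and key-query matrix,
$$\mathrm{Acc}\le\frac1m\sum_{i=1}^m\frac1{\min(i,m+1-i)}\le\frac{2(1+\log m)}m .$$

We instead score a relation by how well its subjects account for the weight on each answer:
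$$f_r(o)=-\sum_{a\in\mathcal A}\Big(o_a-\sum_{s:\,r(s)=a}o_s\Big)^2,\qquad l_r=\sum_{h=1}^H f_r(o^h).\tag{1}$$

**Lemma 1.** There is a one-hidden-layer MLP $f$, with quadratic activation and width $O((|\mathcal S|+|\mathcal A|)^2)$, whose relation logits are the $f_r$. Given the sum of the embeddings of two elements of a stored triplet, its maximizing tokens are exactly the valid completions. The transformer (1) is normalized.

Both statements are proved in Appendix A. Expanding the square gives
$$f_r(o)=2\sum_s o_so_{r(s)}-\sum_{s\ne s':\,r(s)=r(s')}o_so_{s'}-\sum_{u\in\mathcal S\cup\mathcal A}o_u^2 .$$
For bijections the middle sum is empty, and we recover the logits of [1] up to a common shift.

**Remark.** The middle sum vanishes on every pretraining input of [1], since none contains two subjects. Deleting it leaves all pretraining outputs unchanged, but the proof of Proposition 1 then applies. Thus the behavior of a memory on isolated facts does not determine whether it supports IC-recall.

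## 4 Fine-tuning dynamics for many-to-one IC-recall

We freeze the memory (1) and run Algorithm 1 below.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every knowledge base. Suppose that some normalized $H$-head transformer has accuracy $\mathrm{Acc}_*$ at temperature $T_*\le1$. If $N=\lceil1/\epsilon\rceil$ and
$$\frac1T\ \ge\ C\,k^5H^2\Big(\frac{k^2}\epsilon\Big)^{4/H}\log\Big(\frac{mH}\epsilon\Big)\cdot\frac1{T_*},$$
then Algorithm 1 has expected accuracy at least $\mathrm{Acc}_*-4\epsilon$ at temperature $T$. The expectation is over the sample and the perturbation.

The step sizes depend on one statistic of the sample. For each sequence, take the mean Hamming distance between $\mathbf a$ and the word of a uniformly chosen balanced relation. Let $\bar d$ be the average of this quantity over $\mathcal D$, and set
$$\mu=\frac{2\bar d}{(k-1)(2k+1)^2},\qquad \sigma=\frac{\mu T^2}{H^2}.$$

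> **Algorithm 1: Two-Step Perturbed Gradient Descent**
>
> If $\mathcal D$ has no confusing sequence, return $\theta=0$. Otherwise:
>
> **Initialization.** Set $\theta_0=\sigma\xi$, where $\xi$ has independent entries uniform on $[-\frac1{8k},\frac1{8k}]$.
>
> **Stage 1.** Set $\theta_1=\theta_0-\frac T\mu\nabla L(\theta_0)$.
>
> **Stage 2.** Return $\theta_2=\theta_1-\frac T{\mu\sigma}\nabla L(\theta_1)$.

Section 4.1 explains the mechanism on a small instance. Sections 4.2 and 4.3 give the two halves of Theorem 1, and Section 4.4 treats the second decoding step.

### 4.1 Warm up: three yes/no relations

Take three subjects and three relations, each saying yes to a different single subject. Two examples identify the relation, yet Proposition 1 caps the accuracy of the original memory at $5/6$.

To see why, use pairwise weights $x=y$ with $x_1>x_2$, and let the answers be (no, yes). Then "no" is the heavier answer, and the original memory prefers the relation that says no to both subjects. Under (1), that relation has logit $-2x_2^2$. The swapped relation has logit $-2(x_1-x_2)^2$, and the correct one has logit $0$.

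For general $k$, let $I_r$ be the set of positions where $r$ says yes. The logit is
$$-2\Big(\sum_{i\in I_{r^*}}x_i-\sum_{i\in I_r}x_i\Big)^2 .$$
The model must therefore tell apart $m$ subset sums in $[0,1]$, which suggests $1/T\approx m^2$.

More generally, a class of rank $j$ occupies $jH$ dimensions. If it has $\kappa^j$ words, their spacing is about $\kappa^{-1/H}$, and the logit gaps are about $\kappa^{-2/H}$.

### 4.2 Analysis of the first decoding step

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $t\ge1$, $N\ge1/\epsilon$, and
$$\frac1T\ \ge\ C_0\,k^4\Big(\frac{k^2t}\epsilon\Big)^{2/H}\log(mHN).\tag{2}$$
Then Algorithm 1 has expected accuracy at least $F(t)-3\epsilon$. Moreover, whenever $\mathcal D$ contains a confusing sequence:

1. The attention is pairwise: $x_i^h/y_i^h=1+O(T^2)$ for all $i,h$.
2. If $t\ge3^k$, then with probability at least $1-\epsilon$ we have $p(r^*\mid Z)\ge(1-\epsilon)/\nu(Z)$ on all sequences simultaneously.

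For $k=2$ and $t=9$, the logarithmic inverse temperature of [1] thus suffices for arbitrary relations.

**Proof sketch.** Near uniform attention, the loss is a saddle whose unstable directions move a subject and its answer together. Stage 1 cancels the stable component of the perturbation. Stage 2 enlarges the unstable component, which gives pairwise attention with random weights. A competing word whose differences from $\mathbf a$ have rank $j$ then comes within distance $\gamma$ with probability $O(k\gamma)^{jH}$. The crowding number controls the union bound over these words. The full proof is in Appendix B.

The tuned step sizes are not the only route to this accuracy. Freeze the EoS logits at $0$. Freeze each subject logit at an independent sum of two uniform variables on $[-\frac1{8k},\frac1{8k}]$. Let $\bar L(\beta)$ be the population loss on the box $\mathcal B=[-\frac1{4k},\frac1{4k}]^{kH}$. Call $\beta\in\mathcal B$ *nearly stationary* if
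$$\langle\nabla\bar L(\beta),\beta'-\beta\rangle\ge-1\quad\text{for all }\beta'\in\mathcal B.$$
Projected gradient descent with a small constant step size reaches such a point from any start in $\mathcal B$. Theorem 4 in Appendix D shows that every nearly stationary point attains the guarantee of Theorem 2 on expected accuracy, after lowering $T$ by a further factor $\epsilon$.

### 4.3 A matching lower bound

**Theorem 3.** For every knowledge base, every normalized $H$-head transformer satisfies
$$\mathrm{Acc}\le F(t)+\epsilon,\qquad\text{where } t=\frac{3k^2}\epsilon\Big(15H\sqrt{k/T}\Big)^H .$$

Theorem 1 follows by applying Theorem 3 at $T_*$ and substituting the resulting $t$ into (2).

The main step bounds the total accuracy on a low-rank family. For fixed $\mathbf s$, let $Z_r$ denote the sequence generated by $r$.

**Lemma 2.** Fix $\mathbf s$ and a partition, of rank $j\ge1$, of a set of $q$ answers. Let $\mathcal R'\subseteq\mathcal R$ be such that, for each $i\le k$, the answers $\{r(s_i):r\in\mathcal R'\}$ lie in one block. Then every normalized transformer satisfies
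$$\sum_{r\in\mathcal R'}p(r\mid Z_r)\le e\,\Big(15H\sqrt{q/T}\Big)^{jH}.$$

**Proof sketch.** Even with content-dependent attention, the head outputs on this family lie in an affine space of dimension $jH$. Covering that space directly would give $T^{-jH}$. We obtain $T^{-jH/2}$ by covering a combination of each output and the gradient of its correct logit. Each cell of the cover contributes total accuracy at most $e$. Lemma 2 and Theorem 3 are proved in Appendix C.

### 4.4 Analysis of the second decoding step

The decoded relation attends to $n=2k+3$ positions through separate position logits $\omega$. Take one labeled sequence whose $k+1$ answers are not all equal. Let $L_2(\omega)$ be the cross-entropy of the final answer given $r^*$, with the softmax taken over answer tokens, averaged over all orderings of the $k+1$ facts.

**Lemma 3.** Take one gradient step on $L_2$ from $\omega=0$, with step size at least $Tn^2\log(3n)$. Then on every sequence, given $r^*$, the model outputs $a_{k+1}$ with probability at least $1-|\mathcal A|e^{-1/T}$.

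The proof is in Appendix E. Our accuracy guarantees therefore carry over to final answers, with an additional loss of $\epsilon$, once $1/T\ge\log(|\mathcal A|/\epsilon)$.

## 5 Examples

In this section $\epsilon$ is a small constant and all transformers are normalized. The proofs are in Appendix F.

**Corollary 1 (few answers).** Fix $q=|\mathcal A|\ge2$.

1. For every knowledge base and every context length, accuracy $\frac12$ requires
$$\frac1T\ge\frac{(m/2e)^{2/(H(q-1))}}{225H^2q}.$$
2. Let the relations be independent uniform maps, and let $k=\lceil q\log(2^qm/\epsilon)\rceil<|\mathcal S|$. Then Algorithm 1 has expected accuracy at least $1-4\epsilon$ with
$$1/T=m^{2/(H(q-1))}\,\mathrm{polylog}(mH).$$
3. In the setting of item 2, $\Theta(\log m/\log\log m)$ heads are necessary and sufficient for $1/T=\mathrm{polylog}(m)$.

**Corollary 2 (bounded sharing).** Fix $b$ and $H$. If every relation is at most $b$-to-one, then $\kappa\le k^b$. Algorithm 1 then comes within $3\epsilon$ of the Bayes accuracy in expectation with $1/T=O(k^{2b/H+8}\log m)$.

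Conversely, for $b\ge2$ and infinitely many $k$, there is an identifiable $b$-to-one knowledge base on which accuracy $\frac12$ requires $1/T=\Omega(k^{2b/H-5})$.

## 6 Conclusion

Pairwise attention survives shared answers once the memory includes inhibition between subjects. It is then near-optimal on every knowledge base. Its cost is set by the crowding number, and can rise from logarithmic to polynomial in the number of relations.

Our bounds differ by polynomial factors in $k$ and $H$, so they do not determine the exponent of $k$ for bijections. The lower bound concerns decoding the relation, in architectures whose values carry no positional information. We have not proved convergence of constant-step gradient descent on all position logits with the query unmasked. We also leave open which pretraining data would produce the inhibitory weights.

## A Proofs for the MLP associative memory

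**Proof of Proposition 1.** Fix $\mathbf s$. The subject coordinates of the head output are $o_s=c\,\pi_s$, where only the normalizer $c>0$ depends on the answers. Put $w_r=\sum_{s:r(s)=\text{yes}}\pi_s$. Since all relations have the same fiber sizes, expanding the squares gives
$$l_r=2c\,(o_{\text{yes}}-o_{\text{no}})\,w_r+(\text{terms independent of }r).$$
On every sequence with these subjects, the logits are therefore weakly increasing or weakly decreasing in $w_r$.

Sort the relations by $w_r$. At least $\min(i,m+1-i)$ relations have a logit as large as that of the $i$-th one, counting itself. Its probability is thus at most $1/\min(i,m+1-i)$. Averaging over $r^*$ and $\mathbf s$ proves the claim. ∎

**Proof of Lemma 1.** Let $\chi(o)=\frac14(\sum_uo_u)^2$. Define $f_{\mathrm{EoS}}=-\chi$ and
$$f_a=2\sum_so_s\sum_{r:r(s)=a}o_r-\chi,\qquad f_s=2\sum_ao_a\sum_{r:r(s)=a}o_r-\chi .$$
Each product of two linear forms needs two quadratic neurons. The $f_r$ are quadratic forms in the coordinates $\mathcal S\cup\mathcal A$, so they are linear combinations of the neurons $(o_u+o_{u'})^2$ with $u,u'\in\mathcal S\cup\mathcal A$. This gives the width.

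On a sum of two embeddings, $\chi=1$. There are three cases.

- On $\phi(s)+\phi(a)$, relations with $r(s)=a$ have logit $0$. All other tokens have logit at most $-1$.
- On $\phi(s)+\phi(r)$, the answer $r(s)$ has logit $1$. All other tokens have logit $-1$.
- On $\phi(a)+\phi(r)$, the subjects in $r^{-1}(a)$ have logit $1$. All other tokens have logit $-1$.

Finally, $f_r(o)=-\|M_ro\|^2$, where each column of $M_r$ is zero or a signed basis vector. On $\phi(\mathrm{EoS})+\Delta$ we have $\|M_ro\|_\infty\le1$. Hence all first and second partial derivatives are at most $2$ in absolute value. ∎

## B Proof of Theorem 2

Constants in $O(\cdot)$ are absolute in this appendix, and $C_0$ is taken large compared with them.

Fix a sequence. Let $A_r$ be the $|\mathcal A|\times k$ matrix whose $i$-th column is the indicator of $r(s_i)$. Put $A=A_{r^*}$ and $D_r=A-A_r$. Then $r$ is consistent if and only if $D_r=0$, and balanced if and only if $D_r\mathbf 1=0$.

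Since $l_r=-\sum_h\|Ay^h-A_rx^h\|^2$, the logit gap is
$$G_r:=l_{r^*}-l_r=\sum_hG_r^h,\qquad G_r^h=\|D_rx^h\|^2+2\langle A(y^h-x^h),D_rx^h\rangle.\tag{3}$$
Consistent relations have $G_r=0$. Consequently,
$$G_r\ge T\log(m/\epsilon)\text{ for all inconsistent }r\quad\Longrightarrow\quad p(r^*\mid Z)\ge\frac1{\nu+\epsilon}\ge\frac{1-\epsilon}\nu.\tag{4}$$

We will also use a counting fact. A set of at most $k$ elements has at most $(k^2/2)^j$ partitions of rank $j$, because each is the component partition of a forest with $j$ edges.

### B.1 Two steps produce random pairwise attention

Let $\Pi=I-\frac1k\mathbf 1\mathbf 1^\top$. Let $g^h\in\mathbb R^k$ be the sum of the subject and answer blocks of $\xi^h$. The entries of $g$ are independent, are bounded by $\frac1{4k}$ in absolute value, and have density at most $4k$.

**Lemma 4.** Assume (2), and suppose that $\mathcal D$ contains a confusing sequence. Then $\|\theta_2-\theta^\circ\|=O(T^2/H)$, where $\theta^\circ$ has blocks $(\Pi g^h,\Pi g^h,0)$.

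*Proof.* We first expand the gradient for $\|\theta\|\le T$. Each $G_r^h$ is a quadratic form in $v^h$ with bounded coefficients. Directional derivatives of softmax of order at most three, along unit vectors, have $\ell_1$ norm $O(1)$. So the first three derivatives of $G_r^h$ in $\theta^h$ have norm $O(1)$. The heads use disjoint coordinates. Hence $\|\nabla G_r\|=O(\sqrt H)$, and the second and third derivatives of $G_r$ have norm $O(1)$.

*Unbalanced relations.* Here $D_r\mathbf 1$ is a nonzero integer vector with sum zero, so $G_r^h(0)\ge2/(2k+1)^2$. By (2), $G_r(\theta)\ge1/(7k^2)$. These relations have total probability at most $\tau:=me^{-1/(7k^2T)}$.

*Balanced relations.* Both $D_rx^h$ and $y^h-x^h$ vanish at $\theta=0$. By (3),
$$G_r(\theta)=O(\|\theta\|^2),\qquad \nabla G_r(\theta)=\nabla^2G_r(0)\theta+O(\|\theta\|^2).$$
Since $\|\theta\|^2/T\le\|\theta\|$, the prediction is within $O(\|\theta\|+\tau)$ in total variation of the uniform law on balanced relations. The quadratic Taylor term of $G_r^h$, with the head index omitted, is
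$$\frac{\|D_r\alpha\|^2+2\langle A(\beta-\alpha),D_r\alpha\rangle}{(2k+1)^2}=\frac{\alpha^\top(A_r^\top A_r-A^\top A)\alpha+2\beta^\top A^\top D_r\alpha}{(2k+1)^2}.$$

*Averaging over orderings.* Reordering the examples conjugates these two matrices by a permutation matrix. If $\mathbf 1^\top M\mathbf 1=0$, the average of the conjugates of $M$ is $\frac{\operatorname{tr}M}{k-1}\Pi$. Both matrices satisfy this condition because $A_r\mathbf 1=A\mathbf 1$. The first has trace zero. The trace of $A^\top D_r$ is the Hamming distance between the two words.

The averaged quadratic term is therefore $\mu\,\beta^\top\Pi\alpha$. Let $J$ act on each head by $J(\alpha,\beta,\theta_{\mathrm{EoS}})=(\Pi\beta,\Pi\alpha,0)$. Since $-T\nabla L$ is the average of $\sum_rp(r\mid Z)\nabla G_r$, we obtain
$$-T\nabla L(\theta)=\mu J\theta+O(\|\theta\|^2+\sqrt H\,\tau).\tag{5}$$

*The two steps.* One confusing sequence gives $\bar d\ge2/(mN)$, so $1/(k^3mN)\le\mu\le1$. By (2), $1/(k^2T)$ is at least both $C_0k^2\log(mHN)$ and $\sqrt{C_0/T}$. It follows that $\tau\le\sigma^2$. For $\|\theta\|\le3\sigma\sqrt H\le T$, equation (5) becomes
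$$-\frac T\mu\nabla L(\theta)=J\theta+O(\sigma^2H/\mu)=J\theta+O(\sigma T^2/H).$$
We have $\|\xi\|\le\sqrt H$, so $\theta_1=\sigma[(I+J)\xi+O(T^2/H)]$ and $\|\theta_1\|\le3\sigma\sqrt H$. Applying the expansion again gives
$$\theta_2=(J+J^2)\xi+O(T^2/H).$$
Finally, $(J+J^2)\xi=\theta^\circ$. ∎

The averaging uses only 2-transitivity. When $k$ is a prime power, the $k(k-1)$ affine permutations can replace the $k!$ orderings.

### B.2 Random weights separate uncrowded words

Let $X_i^h=\exp(g_i^h)$ and
$$\gamma=\frac1{10k}\Big(\frac\epsilon{k^2t}\Big)^{1/H}.$$
Call $Z$ *separated* if $\max_h\|D_rX^h\|_\infty\ge\gamma$ for every inconsistent $r$.

**Lemma 5.** Each sequence with $\kappa(Z)\le t$ is separated with probability at least $1-\epsilon$ over $g$. If $t\ge3^k$, then with probability at least $1-\epsilon$ all sequences are separated.

*Proof.* We have $\|X^h-\mathbf 1\|_1\le\frac12$, and the entries of $X$ are independent with density at most $5k$. If $r$ is unbalanced, some row of $D_r$ has a nonzero integer sum. Then $\|D_rX^h\|_\infty\ge\frac12\ge\gamma$ for every $g$.

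Now let $r$ be balanced, with word $\mathbf a'\ne\mathbf a$. The matrix $D_r$ is the signed incidence matrix of the multigraph with edges $\{a_i,a_i'\}$. Let $\mathcal P$ be its component partition on the answers of $\mathbf a$, and let $j\ge1$ be the rank of $\mathcal P$.

Keep the columns of a spanning forest, and the rows of all vertices except one root per component. The resulting $j\times j$ matrix has determinant $\pm1$, as one sees by removing leaves. Conditional on the remaining entries of $X^h$, the corresponding $j$ coordinates of $D_rX^h$ have joint density at most $(5k)^j$. By independence of the heads,
$$\Pr\big[\max_h\|D_rX^h\|_\infty<\gamma\big]\le(10k\gamma)^{jH}=\Big(\frac\epsilon{k^2t}\Big)^j.$$

This event depends on $r$ only through $\mathbf a'$, and $\mathbf a'\in[\mathbf a]_{\mathcal P}$. If $\kappa\le t$, at most $(k^2/2)^jt^j$ words give rank $j$. The union bound is $\sum_{j\ge1}(\epsilon/2)^j\le\epsilon$.

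For the second claim, every nonzero $D_r$ has a nonzero row $\delta\in\{0,\pm1\}^k$. Each such row satisfies $\Pr[\max_h|\langle\delta,X^h\rangle|<\gamma]\le(10k\gamma)^H$. Summing over at most $3^k\le t$ rows gives at most $\epsilon$. ∎

### B.3 Completing the proof

Suppose that $\mathcal D$ contains a confusing sequence. Item 1 follows from Lemma 4.

At $\theta^\circ$ we have $x^h=y^h=c_hX^h$, where $c_h\ge e^{-1/8}/(2k+1)\ge1/(3k)$. On a separated sequence, (3) and (2) give, for every inconsistent $r$,
$$G_r(\theta^\circ)\ge\frac{\gamma^2}{9k^2}\ge\frac{C_0}{900}\,T\log(mHN).$$
Moving to $\theta_2$ changes $G_r$ by $O(T^2)$, so (4) applies. Lemma 5 now gives item 2. Since $g$ is independent of $\mathcal D$, it also gives conditional expected accuracy at least $(1-\epsilon)^2F(t)\ge F(t)-2\epsilon$.

Let $\zeta$ be the probability that a random sequence is confusing. With probability $(1-\zeta)^N$, the sample contains none and the algorithm returns $\theta=0$. On a non-confusing sequence, every inconsistent relation then has $G_r\ge2/(2k+1)^2$, so (4) applies again. The accuracy is at least $F(t)-\epsilon-\zeta$.

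Combining the two cases, the expected accuracy is at least $F(t)-2\epsilon-\zeta(1-\zeta)^N$. The last term is at most $1/N\le\epsilon$. ∎

## C Proof of the lower bound

**Proof of Lemma 2.**

*Dimension.* Consider one head before softmax normalization. As $r$ ranges over $\mathcal R'$, the weights on the subjects and on EoS are fixed. The weight on answer $a$ is
$$U_a=e^{\psi(a)}\sum_{i\le k:\,r(s_i)=a}e^{\theta_{2i}}.$$
For each block $B$, the sum $\sum_{a\in B}e^{-\psi(a)}U_a$ does not depend on $r$. The unnormalized vectors thus lie in an affine space of dimension $j$, whose linear span has dimension at most $j+1$. The normalized vectors lie in this span and have coordinate sum one. So they also lie in an affine space of dimension at most $j$.

Let $w_r\in\mathbb R^{Hq}$ list the $q$ answer coordinates of all heads on $Z_r$, and let $w_0$ be one of these vectors. Then all $w_r-w_0$ lie in a subspace $E$ of dimension at most $jH$, and $\|w_r-w_0\|\le\sqrt{2H}$.

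*Smoothness.* There is a fixed probability vector $\pi^h$ on the subjects and EoS such that
$$o^h=\phi(\mathrm{EoS})+w^h+(1-\mathbf 1^\top w^h)\pi^h.$$
We may therefore view each logit as a function of $w$ on the convex set where $w^h\ge0$ and $\mathbf 1^\top w^h\le1$. Its first partial derivatives are at most $4$ in absolute value, and its second at most $8$. Hence
$$\|\nabla l_r\|\le4\sqrt{Hq},\qquad\|\nabla^2l_r\|\le\Lambda:=8Hq.$$

*Covering.* In the spirit of Minty's change of variables [15], put
$$u_r=\mathrm{Proj}_E\nabla l_r(w_r)+2\Lambda(w_r-w_0)\in E.$$
Then $\|u_r\|\le R:=27Hq\sqrt H$. Let $\Gamma_{rr'}=l_r(w_r)-l_{r'}(w_r)$ and $d=w_r-w_{r'}$. Expanding $l_r$ at $w_r$ and $l_{r'}$ at $w_{r'}$ gives
$$\begin{aligned}\Gamma_{rr'}+\Gamma_{r'r}&\le\langle\nabla l_r(w_r)-\nabla l_{r'}(w_{r'}),d\rangle+\Lambda\|d\|^2\\&=\langle u_r-u_{r'},d\rangle-\Lambda\|d\|^2\ \le\ \frac{\|u_r-u_{r'}\|^2}{4\Lambda}.\end{aligned}$$

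Cover the ball of radius $R$ in $E$ by balls of radius $\rho=\sqrt{2\Lambda T}$. By the volume bound, the number of balls needed is at most
$$(1+2R/\rho)^{jH}\le\big(15H\sqrt{q/T}\big)^{jH}.$$
Group the relations by a ball containing $u_r$. Within a group, $\Gamma_{rr'}+\Gamma_{r'r}\le2T$.

*One group.* We use a variant of a known inequality for reciprocal matrices [16]. Write $p_r=p(r\mid Z_r)$, and let all sums range over one group. Since $1/p_r\ge\sum_{r'}e^{-\Gamma_{rr'}/T}$, symmetrizing and applying AM–GM gives
$$\sum_rp_r\ \ge\ \sum_{r,r'}p_r^2e^{-\Gamma_{rr'}/T}\ \ge\ \sum_{r,r'}p_rp_{r'}e^{-(\Gamma_{rr'}+\Gamma_{r'r})/(2T)}\ \ge\ \frac1e\Big(\sum_rp_r\Big)^2.$$
So each group contributes at most $e$. ∎

**Proof of Theorem 3.** Sequences with $\kappa\le t$ contribute at most $F(t)$ to the accuracy. It remains to bound the contribution of the others.

Fix $\mathbf s$ and put $Q=(15H\sqrt{k/T})^H$. For a multiset $M$ of $k$ answers, let $m_M$ be the number of words in $\mathcal C(\mathbf s)$ with that multiset. Then $\sum_Mm_M\le m$.

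A partition of rank $j$ of the distinct answers in $M$ splits these words into disjoint classes. Call a class *heavy* if it has more than $t^j$ words. There are at most $m_M/t^j$ heavy classes. By Lemma 2, the relations whose words lie in any one class satisfy $\sum_r p(r\mid Z_r)\le eQ^j$.

Every word with $\kappa>t$ lies in a heavy class. Therefore
$$\frac1m\sum_{r:\,\kappa(Z_r)>t}p(r\mid Z_r)\le\sum_M\frac{m_M}m\sum_{j\ge1}\Big(\frac{k^2}2\Big)^j\frac{eQ^j}{t^j}\le e\sum_{j\ge1}\Big(\frac\epsilon6\Big)^j\le\epsilon.$$
Averaging over $\mathbf s$ finishes the proof. ∎

**Remark.** Two relaxations change only the exponent.

- Suppose that the logits are merely $2$-Lipschitz in $\ell_1$, which allows ReLU networks. Group the $w_r$ themselves into cells of diameter $T/(4\sqrt{Hq})$. Lemma 2 then holds with $24H\sqrt q/T$ in place of $15H\sqrt{q/T}$.
- Suppose that scores depend arbitrarily on the position and the token, as with rotary encodings. Only answers in non-singleton blocks have varying unnormalized weights, and there are at most $2j$ of them. Lemma 2 then holds with $2j$ in place of $j$.

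## D Nearly stationary points are accurate

We use the setting at the end of Section 4.2. The frozen subject logits have the same law as $g$ in Appendix B, and we denote them by $g$.

**Theorem 4.** Suppose that $\epsilon/T$ is at least the right side of (2), with $N=\lceil1/\epsilon\rceil$. Then
$$\mathbb E_g\Big[\inf_{\beta\text{ nearly stationary}}\mathrm{Acc}(\beta)\Big]\ge F(t)-2\epsilon.$$

*Proof.* Fix a head. Write $X_i=e^{g_i}$, $Y_i=e^{\beta_i}$ and $S=1+\mathbf 1^\top(X+Y)\le3k$, so that $x=X/S$ and $y=Y/S$.

Move $\beta_i$ with velocity $e^{g_i-\beta_i}-1$. Then $\dot Y=X-Y$ and $\dot S/S=\mathbf 1^\top(x-y)$. Differentiating (3) gives
$$\dot G_r^h=\|D_rx^h\|^2-\lambda_hG_r^h,\qquad \lambda_h=1+2\cdot\mathbf 1^\top(x^h-y^h).$$
On $\mathcal B$ we have $\lambda_h\in[\frac12,\frac32]$. This coefficient depends on neither the sequence nor the relation.

Define $V_i^h=(e^{g_i^h-\beta_i^h}-1)/\lambda_h$. This has the sign of $g_i^h-\beta_i^h$ and at most four times its magnitude. Hence $\beta+V/4\in\mathcal B$, and near stationarity gives
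$$4\ \ge\ -\langle\nabla\bar L,V\rangle\ \ge\ \frac1T\,\mathbb E\sum_rp(r\mid Z)\Big(\frac23\sum_h\|D_rx^h\|^2-G_r\Big).$$
Now $G_r/T=\log\frac{p(r^*\mid Z)}{p(r\mid Z)}$. So $\sum_rp(r\mid Z)G_r/T$ is at most the entropy of the prediction, which is at most $\log m$. It follows that
$$\mathbb E\sum_rp(r\mid Z)\sum_h\|D_rx^h\|^2\le\tfrac32T(4+\log m).$$

On a separated sequence, every inconsistent $r$ has $\sum_h\|D_rx^h\|^2\ge\gamma^2/(9k^2)$. By Markov's inequality and the bound on $T$, the probability that the sequence is separated and the prediction is inconsistent is at most $\epsilon$.

Consistent relations receive equal probabilities. Thus every nearly stationary $\beta$ satisfies
$$\mathrm{Acc}(\beta)\ge\mathbb E_Z\big[\mathbf 1\{Z\text{ is separated}\}/\nu(Z)\big]-\epsilon.$$
The right side does not depend on $\beta$. Taking the expectation over $g$ and applying Lemma 5 proves the theorem. ∎

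## E Proof of Lemma 3

Given $r^*$, and up to a common shift, the answer logits are
$$l_a=2\sum_h(1+v_n^h)\sum_{i\le k+1:\,a_i=a}v_{2i-1}^h.$$
At $\omega=0$, the prediction $p$ is the same for all orderings. Let $\bar p=\frac1{k+1}\sum_ip(a_i)$, and let $\rho$ be the fraction of pairs $i\ne i'$ with $a_i=a_{i'}$. The answers are not all equal, so $1-\bar p$ and $1-\rho$ are both at least $1/(k+1)$.

Put $c=2(1+1/n)/T$. In each head, $-\partial L_2/\partial v_i$ equals:

- $c(1-\bar p)$ at the query;
- $c(\rho-\bar p)$ at each other subject;
- $\frac2{Tn}[(1-\bar p)+k(\rho-\bar p)]\le\frac c2(1-\bar p)$ at the relation token;
- $0$ elsewhere.

The query entry exceeds every other entry by at least $1/(T(k+1))$. At uniform attention, the softmax Jacobian divides such differences by $n$. After the step, the query logit therefore leads by at least $\log(3n)$, and the query has weight at least $3/4$ in every head.

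On any sequence, the correct answer then has a logit advantage of at least $2(\frac34-\frac14)=1$ over every other answer. ∎

## F Proofs for the examples

**Proof of Corollary 1.** For item 1, apply Lemma 2 with $\mathcal R'=\mathcal R$ and the one-block partition of $\mathcal A$. This gives
$$\mathrm{Acc}\le\frac em\big(15H\sqrt{q/T}\big)^{H(q-1)},$$
which rearranges to the claim.

For item 2, fix $r\ne r^*$. The $k$ edges $\{r^*(s_i),r(s_i)\}$ are independent, and each crosses a given cut of $\mathcal A$ with probability at least $1/q$. Except with probability $m2^qe^{-k/q}\le\epsilon$, these edges connect $\mathcal A$ for every $r\ne r^*$.

On that event $\nu=1$, and only a partition of rank $q-1$ can have a class with more than one word. Hence $\kappa\le t:=m^{1/(q-1)}$, and $\mathbb E F(t)\ge1-\epsilon$. Theorem 2 gives the claim, with the expectation also taken over the knowledge base.

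For item 3, sufficiency follows from item 2 with $H=\lceil\log m/\log\log m\rceil$. For necessity, item 1 gives
$$H(q-1)\log\big(15H\sqrt{q/T}\big)\ge\log(m/2e).$$
If $H\le\log m$ and $1/T=\mathrm{polylog}(m)$, the logarithm on the left is $O(\log\log m)$. ∎

**Proof of Corollary 2.** A word in a class of rank $j$ is determined by the positions of all but one answer in each block. There are $j$ such answers, and each has at most $k^b$ possible sets of positions. So $\kappa\le k^b$, and Theorem 2 applies with $t=k^b$.

For the converse, take $c\ge2$ answers, $k+1=cb$ subjects, and all maps whose fibers have size exactly $b$. Any $k$ values determine the remaining one, so $\nu\equiv1$. Every rearrangement of a word is again a word. The class of the one-block partition therefore has size
$$\frac{k!}{(b-1)!\,(b!)^{c-1}}\ \ge\ \frac{((c-1)b)!}{(b!)^{c-1}}\ \ge\ \Big(\frac{c-1}e\Big)^{b(c-1)}.$$
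This partition has rank $c-1$, so every sequence has $\kappa\ge((c-1)/e)^b=\Omega(k^b)$.

By Theorem 3 with $\epsilon=\frac14$, accuracy $\frac12$ requires $12k^2(15H\sqrt{k/T})^H=\Omega(k^b)$. Hence $1/T=\Omega(k^{(2b-4)/H-1})$, which is $\Omega(k^{2b/H-5})$. ∎
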